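# Covariance Structures on Which Cross Entropy and Reverse Cross Entropy Agree

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine the smooth families of real or complex Gaussian covariance matrices on which minimum cross entropy and minimum reverse cross entropy give the same estimate for all data near the family. On a dense open subset, such a family locally fixes products of generalized eigenvalues and of stationary values of beam patterns, computed from a chain of conditional covariances. We give the exact rule for combining these quantities and prove that it is necessary and sufficient. If an unknown gain is added, the two criteria have stationary points that differ only by taking a harmonic or an arithmetic mean, as in the low rank plus noise model.

*Key words and phrases:* Array Beamforming, Dual Likelihood, Generalized Eigenvalues, Jordan Algebra, Minimum Cross Entropy, Structured Covariance

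## 1. Introduction

The Kullback measure can be minimized in either of its arguments to fit a structured covariance matrix. Reverse cross entropy (RCE) gives the maximum likelihood estimate [2], and cross entropy (CE) gives the dual likelihood estimate [3,4]. Liou and Musicus [1] solved both problems for a low rank signal in colored noise. One generalized eigenvector algorithm serves for both, and only the estimated noise level differs. We ask which other structures make the order of the arguments irrelevant.

Earlier work gives approximate agreement or treats given structures. The two estimates have the same first order efficiency [3,4]. On a geodesic family their difference is at most of second order in the distance from the data [5]. Fixing a marginal distribution gives an update that is optimal for many divergences at once [6]. Wang [7] reduces both problems to problems about eigenvalues when the constraint is unitarily invariant. We know of no earlier classification of the structures with exact agreement. They turn out to include families that depend on arbitrary functions.

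Section 2 reduces the question to a condition on normal spaces. That step uses the known link between matrix inversion and Jordan algebras [8,9], which also underlies doubly autoparallel submanifolds [10]. The main work is to find the manifolds satisfying the condition. Section 3 gives the answer, Section 4 applies it to beamforming, and the appendices contain the proof. The flag and pairings found there resemble those in the classification of Lagrangian subalgebras by Karolinsky and Delorme (see [11]). Our tangent spaces need not be subalgebras, and we do not use that classification.

## 2. Problem Statement

Let $x$ be a zero mean Gaussian vector in $V=\mathbb F^N$, where $\mathbb F=\mathbb R$ or $\mathbb C$. Let $d$ be the real dimension of the cone of positive definite $N\times N$ matrices. A *structure* is an embedded $C^\infty$ submanifold $M$ of this cone, of dimension less than $d$. Given a positive definite data covariance $R$, we choose $S\in M$ to minimize

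$$D_f(S,R)=\operatorname{tr}f(S^{-1}R).\tag{1}$$

Here $f$ is smooth, $f(1)=0$, $f''(1)>0$, and $(\lambda-1)f'(\lambda)>0$ for $\lambda\ne1$. The two cross entropies are $\xi D_f$, with $\xi=1/2$ for real data, $\xi=1$ for complex data, and

$$\text{CE: } f(\lambda)=\lambda^{-1}-1+\log\lambda,\qquad \text{RCE: } f(\lambda)=\lambda-1-\log\lambda .$$

If $R$ is near $S_0\in M$, every $S$ that fits at least as well as $S_0$ is near $S_0$. At $R=S=S_0$ the Hessian along $M$ is positive definite. By the implicit function theorem, for $R$ near $M$ the minimizer exists and is the only nearby stationary point. We call $M$ **reversible** if the CE and RCE minimizers coincide for all $R$ in some neighborhood of $M$.

Write the normal space at $S$ as

$$J_S=\{A:\ SA\text{ is Hermitian and }\operatorname{tr}(AS^{-1}\dot S)=0\text{ for all }\dot S\in T_SM\}.$$

With $g(\lambda)=\lambda f'(\lambda)$, differentiating (1) gives

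$$dD_f=-\operatorname{tr}\{g(S^{-1}R)\,S^{-1}dS\}.\tag{2}$$

Thus $S$ is stationary exactly when $g(S^{-1}R)\in J_S$. In particular, the conditions for our two criteria are

$$\text{CE: } R^{-1}S-I\in J_S,\qquad \text{RCE: } S^{-1}R-I\in J_S.\tag{3}$$

**Proposition 1.** *A structure is reversible if and only if every $J_S$ is closed under squaring. In that case each criterion (1) gives the RCE estimate for $R$ sufficiently near $M$.*

*Proof.* Let $A\in J_S$. For small $\epsilon$, the RCE estimate for $R=S(I+\epsilon A)$ is $S$. Reversibility gives $(I+\epsilon A)^{-1}-I\in J_S$, and the coefficient of $\epsilon^2$ is $A^2$.

Conversely, a space closed under squaring is closed under $AA'+A'A$. It therefore contains every real function of $A$ that vanishes at zero. So $S^{-1}R-I\in J_S$ implies $g(S^{-1}R)\in J_S$. ∎

## 3. Classification of the Reversible Structures

A *splitting* is a list $p=(E_0,\dots,E_r)$ of projections, possibly zero, with $\sum E_i=I$ and $E_iE_j=0$ for $i\neq j$. It is *adapted* to $S$ if every $SE_i$ is Hermitian. Let the columns of $Y_i$ be a basis for the range of $E_i$. Adaptedness says that the beamformer outputs $Y_0^Hx,\dots,Y_r^Hx$ are uncorrelated.

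Make a fixed invertible linear change of coordinates, and cut $x$ into consecutive *stages* $x_1,x_2,\dots$. Factor

$$S=L\,\operatorname{diag}(S_1,S_2,\dots)\,L^H,\tag{4}$$

where $L$ is block lower triangular with identity diagonal blocks. Then $S_\alpha$ is the covariance of $x_\alpha$ given the earlier stages.

Fix $r\ge1$ and partition the stages into *units* of the following two kinds. A *state* of a unit consists of its matrices $S_\alpha$ and an adapted splitting for each, subject to the conditions below. Each state has *levels* $h_0,\dots,h_r$.

**Eigenvalue unit.** Take two stages $\alpha,\beta$ of equal size, and a fixed nonsingular bilinear or sesquilinear pairing $B$ between them. Their splittings have prescribed ranks and satisfy $B(E_iu,v)=B(u,E_i'v)$. The levels are

$$h_i=\log\frac{\det(Y_i^HS_\alpha Y_i)\,\det(Y_i'^HS_\beta Y_i')}{|\det B(Y_i,Y_i')|^2}.\tag{5}$$

Empty determinants equal one. A single stage may also be paired with itself. Then $B$ is symmetric, skew-symmetric or Hermitian, $E_i'=E_i$, and the levels are half of (5).

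For example, take one stage and a Hermitian form $B(u,v)=u^HWv$. A state sorts the generalized eigenvectors of $(S_\alpha,W)$ into groups, and $h_i$ is the sum of $\log|\lambda|$ over group $i$.

**Peak unit.** Take any set of stages and two distinct indices $i,j$. Choose smooth matrices $Y_\alpha(t)$ of full column rank, for $t$ in an open subset of $\mathbb R^k$, $k\ge0$. The map from $t$ to the list of their ranges must be an embedding. Form the logarithmic beam pattern

$$\Phi(t)=\sum_\alpha\log\det\big(Y_\alpha(t)^HS_\alpha Y_\alpha(t)\big).\tag{6}$$

A state is a choice of the $S_\alpha$ and of a stationary point $t$ of $\Phi$. On each stage, $E_i$ is the $S_\alpha$-orthogonal projection onto the range of $Y_\alpha(t)$, and $E_j=I-E_i$. The levels are

$$h_i=\Phi(t),\qquad h_j=\sum_\alpha\log\det S_\alpha-\Phi(t),$$

and all other levels are zero. Taking $k=0$ and $Y_\alpha=I$ assigns a whole stage to the index $i$.

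A state of the full system consists of an arbitrary $L$ and a state of every unit. Its covariance is (4), its splitting is $E_i=L^{-H}\operatorname{diag}(E_{i,\alpha})L^H$, and its level $h_i$ is the sum of the levels $h_i$ of the units. We require $m_i=\operatorname{rank}E_i>0$ for $i\ge1$. Now fix constants $c_i$ and impose

$$h_1=c_1,\quad\dots,\quad h_r=c_r.\tag{7}$$

Appendix A shows that the states satisfying (7) form a manifold $Z$. The map from a state to its covariance has locally constant rank on a dense open subset of $Z$. The image of a small neighborhood in that subset is called a **standard structure**.

**Theorem 2.** *Every standard structure is reversible. A structure $M$ is reversible if and only if a dense subset of $M$ is covered by relatively open sets that are standard structures.*

An eigenvalue unit is specified by one fixed form, and it may enter any number of the constraints (7). A peak unit contains arbitrary functions, but it may enter at most two. This distinction gives a converse to the eigenvector algorithm of [1].

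Say that an open part of $M$ has a *free regression* if, for some coordinates and some nontrivial cut $x=(x_1,x_2)$, it is locally invariant under $x_2\mapsto x_2+Kx_1$ for all small $K$.

**Corollary 3.** *Let $M$ be reversible, with no free regression on any nonempty open part. Suppose that each $J_S$ contains a matrix with at least three distinct eigenvalues. Then on a dense open subset, $M$ is locally given by a single one-stage eigenvalue unit.*

*Proof.* Since $L$ is unconstrained, two or more stages give a free regression. For a single peak unit, Appendix A gives an open subset of $J_S$ whose members have at most two distinct eigenvalues. Linear dependence of $I,A,A^2$ is a polynomial condition, so the same would hold on all of $J_S$. ∎

## 4. Application to Array Beamforming

Consider covariances $\sigma^2S(z)$, where $z\in Z$ and the gain $\sigma^2$ may be unknown. The algorithm of [1] extends as follows.

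**CE AND RCE ALGORITHM FOR A STANDARD STRUCTURE**

1. Find a state with covariance $R$, if there is one. To do so, factor $R$ as in (4), solve the eigenproblem of each eigenvalue unit, and locate a stationary point of each beam pattern.

2. From its levels compute $\lambda_i=\exp\{(h_i-c_i)/m_i\}$, and set
$$\hat S=R\Big(E_0+\sigma^2\sum_{i=1}^r\lambda_i^{-1}E_i\Big).\tag{8}$$

3. If the gain is unknown, let $m=m_1+\dots+m_r$ and use
$$\text{CE: }\ \frac1{\sigma^2}=\frac1m\sum_{i=1}^r\frac{m_i}{\lambda_i},\qquad \text{RCE: }\ \sigma^2=\frac1m\sum_{i=1}^rm_i\lambda_i.\tag{9}$$

Appendix A shows that the result is a stationary point in the unknown parameters. When step 1 has several solutions, their criterion values must still be compared.

To recover [1], take one stage and the Hermitian form given by the noise covariance $W$. Put the $P$ signal eigenvectors in group $0$, and give each remaining eigenvector its own group, with $c_i=0$. Here are two other cases, in which global optimality can be checked directly.

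*Prescribed peak power.* Let $w$ range over a compact set of nonzero weight vectors, and require $\max_w w^HSw=c$. Suppose that $w^HRw$ has its maximum $\rho\le c$ at $w_0$. Formula (8), with $\sigma=1$, reads

$$\hat S=R+(c-\rho)\rho^{-2}Rw_0w_0^HR.$$

This matrix is feasible by the Cauchy–Schwarz inequality. For any feasible $S$, the matrix $S^{-1}R$ has an eigenvalue at most $\rho/c$. Hence $D_f(S,R)\ge f(\rho/c)=D_f(\hat S,R)$ for every $f$.

*Reciprocal stages.* Take two stages of equal size and require $S_1S_2=I$. This is an eigenvalue unit with $B(u,v)=u^Hv$. Here $\det S=1$, and expanding the traces shows that both criteria keep the factor $L$ of $R$. They reduce to the strictly convex functions $\operatorname{tr}(R_1^{-1}S_1+R_2^{-1}S_1^{-1})$ and $\operatorname{tr}(S_1^{-1}R_1+S_1R_2)$. For every $R$, both are minimized by the positive definite solution of $S_1R_2S_1=R_1$.

Many structures in use are invariant under $S\mapsto cS$. These are never reversible, because all members of $J_S$ are then traceless, while $\operatorname{tr}A^2>0$ for nonzero $A\in J_S$. However, two covariances give the same minimum variance beamformer for every steering vector exactly when they are proportional. Theorem 2 also classifies this weaker agreement, through the following corollary.

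**Corollary 4.** *Let $M$ be scale invariant. The CE and RCE estimates are proportional for all $R$ near $M$ if and only if $M\cap\{\det S=1\}$ is reversible.*

*Proof.* The slice has normal space $J_S\oplus\mathbb RI$, and $J_{cS}=J_S$. If the estimates are proportional, the proof of Proposition 1 gives $(I+\epsilon A)^{-1}\in J_S\oplus\mathbb RI$ for $A\in J_S$. So that space is closed under squaring. Conversely, suppose it is closed, and let $S$ be the RCE estimate. Then $R^{-1}S\in J_S\oplus\mathbb RI$, so $cS$ satisfies the CE condition in (3) for $c=N/\operatorname{tr}(R^{-1}S)$. ∎

## 5. Conclusion

Locally on a dense open set, exact agreement of CE and RCE on a smooth structure has two sources: generalized eigenvalues relative to fixed forms, and stationary values of beam patterns. The harmonic and arithmetic means found in [1] persist for every permitted combination of the two. We have not described how standard pieces join along the remaining nowhere dense set. For data far from a general standard structure, we have proved stationarity of (8) but not global optimality.

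## A. Derivation of Sufficiency and of the Algorithm

Let $\mathcal D$ be the manifold of splittings with given ranks. A tangent vector at $p$ is a unique matrix $X$ with $dE_i=[X,E_i]$ and $E_iXE_i=0$ for all $i$. Write $X_{ij}=E_iXE_j$. If $\dim\mathcal D=2q$, the covariances to which a fixed splitting is adapted form a set of dimension $d-q$.

Choose local bases $Y_i$ on $\mathcal D$, and let $Y_i^\sharp$ be block row $i$ of $[Y_0\cdots Y_r]^{-1}$. Define the one-forms

$$\theta_i=\operatorname{tr}(E_iS^{-1}dS),\qquad \psi_i=\operatorname{Re}\operatorname{tr}(Y_i^\sharp\,dY_i).$$

For an adapted splitting, $Y_i^\sharp=(Y_i^HSY_i)^{-1}Y_i^HS$. Therefore

$$d\log\det(Y_i^HSY_i)=\theta_i+2\psi_i.\tag{10}$$

In an eigenvalue unit, the allowed splittings are the fixed points of the involution that takes adjoints with respect to $B$. They form a manifold whose tangent vectors satisfy $B(Xu,v)+B(u,Xv)=0$. The blocks $X_{ij}$ with $i<j$ are free and determine the others, so this manifold has half the full dimension. The states thus have the same dimension as the space of the matrices $S_\alpha$. Also $d\log|\det B(Y_i,Y_i')|=\psi_i+\psi_i'$. By (10), $dh_i$ is the sum of $\theta_i$ over the stages of the unit.

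In a peak unit, the state equations are

$$\partial\Phi/\partial t_l=2\sum_\alpha\operatorname{Re}\operatorname{tr}\big(Y_\alpha^\sharp\,\partial Y_\alpha/\partial t_l\big)=0.\tag{11}$$

Varying $S_\alpha$ changes $Y_\alpha^\sharp$ by an arbitrary matrix annihilating $Y_\alpha$. Since the map from $t$ to the ranges is an immersion, these $k$ equations are independent. The states again have the dimension of the space of the $S_\alpha$. By stationarity, the differential of each level is again the sum of the corresponding forms $\theta$.

The matrix $L^{-1}dL$ is strictly block triangular, so it contributes nothing to $\theta_i$. The full state manifold therefore has dimension $d$, and on it

$$dh_i=\theta_i.\tag{12}$$

Replacing $S$ by $S\sum s_iE_i$, with $s_i>0$ and the same splitting, gives another state. This adds $m_i\log s_i$ to $h_i$. Hence (7) defines a manifold $Z$ of dimension $d-r$.

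Let a standard structure $M$ be the image of the open set $Z'\subset Z$. By (12), each state in $Z'$ has $E_1,\dots,E_r\in J_S$. The map

$$(z,a)\mapsto\Big(S,\ \sum_{i=1}^ra_iE_i\Big),\qquad z\in Z',\quad 0<a_1<\dots<a_r,$$

is a continuous injection into the bundle $\mathcal J=\{(S,A):S\in M,\ A\in J_S\}$. Both spaces have dimension $d$, so its image is open by invariance of domain. Thus $A^2\in J_S$ for all $A$ in a nonempty open subset of each $J_S$. The condition is polynomial, so it holds on all of $J_S$, and $M$ is reversible. Closure under squaring passes to limits in $S$, which proves the "if" part of Theorem 2.

For the algorithm, the rescaling above shows that $\hat S/\sigma^2$ is the covariance of a state in $Z$. We have $\hat S^{-1}R=E_0+\sum(\lambda_i/\sigma^2)E_i$. By (2) and (12),

$$dD_f=-\sum_{i=1}^r g(\lambda_i/\sigma^2)\,(dh_i+m_i\,d\log\sigma^2).$$

On $Z$ each $dh_i$ vanishes. If the gain varies, the remaining condition is $\sum m_ig(\lambda_i/\sigma^2)=0$, which gives (9).

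## B. Derivation of the Stages

Let $M$ be reversible. Its open subsets are also reversible, so it is enough to find one nonempty open part that is standard. We will repeatedly *shrink* a manifold, meaning that we pass to a nonempty connected open subset.

### B.1 The manifold of splittings

Choose a point of $\mathcal J$ where $A$ has the largest possible number $r$ of distinct nonzero eigenvalues. Nearby the multiplicities are constant, so $A=\sum_{i=1}^ra_iE_i$ with smooth eigenvalues and spectral projections. Put $E_0=I-\sum_{i\ge1}E_i$ and $a_0=0$.

By Proposition 1, $E_i\in J_S$ for $i\ge1$. So the $a_i$ can be varied freely with $S$ fixed. Holding them constant defines a manifold $Z$ of adapted pairs $(S,p)$. It has dimension $d-r$, its map to $M$ is a submersion, and $\theta_1=\dots=\theta_r=0$ on it. We will identify it with an open part of a level set (7).

By (10), $d\psi_i$ vanishes on $Z$ for $i\geq1$. Put $Y=[Y_0\cdots Y_r]$. The identity $d(Y^{-1}dY)=-Y^{-1}dY\wedge Y^{-1}dY$ gives

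$$d\psi_i=-\sum_{j\ne i}\omega_{ij},\qquad \omega_{ij}(X,Q)=\operatorname{Re}\operatorname{tr}(X_{ij}Q_{ji}-Q_{ij}X_{ji}).\tag{13}$$

Thus $\omega_b=\sum_{i<j}(b_i-b_j)\omega_{ij}$ vanishes on $Z$ for every real vector $b$ with $b_0=0$.

The form $\omega_a$ is nondegenerate on $\mathcal D$, so the projection $Z\to\mathcal D$ has rank at most $q$. Its kernel consists of adapted variations of $S$ satisfying $r$ independent equations $\theta_i=0$. The kernel therefore has dimension at most $d-q-r$, and the rank is exactly $q$. After shrinking, the image is a manifold $\Lambda$. Its tangent spaces $T$ are Lagrangian for $\omega_a$, that is, equal to their own orthogonal complements.

For a pair $e=\{i,j\}$ of distinct indices, let $\mathfrak m_e$ be the space of matrices $X_{ij}+X_{ji}$. The operator that multiplies $\mathfrak m_e$ by $(b_i-b_j)/(a_i-a_j)$ preserves $T$, because $\omega_b$ vanishes on $T$. For generic $b$ these ratios are distinct. Hence

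$$T=\bigoplus_eT_e,\qquad T_e\subset\mathfrak m_e\text{ is Lagrangian for }\omega_{ij}.\tag{14}$$

Let $\partial_X$ denote ordinary differentiation on $\Lambda$. Put $\nabla_Xv=\partial_Xv-Xv$ for vector functions and $\nabla_XQ=\partial_XQ-[X,Q]$ for matrix functions. These obey the product rule, and $\nabla_XE_i=0$.

Applying two vector fields $X,Q$ to the $E_i$ shows that their Lie bracket is the off-diagonal part of $\nabla_XQ-\nabla_QX+[X,Q]$. If $X\in T_e$ and $Q\in T_{e'}$ with $e\ne e'$, the three terms lie in different spaces $\mathfrak m$, or vanish. The bracket is tangent to $\Lambda$, so (14) gives

$$\nabla_XQ\in T_{e'},\qquad [X,Q]\in T.\tag{15}$$

### B.2 Invariant subspaces at a point

A *submodule* is an $\mathbb F$-subspace of $V$ invariant under $T$ and all the $E_i$. The *support* of a submodule or subquotient is the set of indices $i$ for which $E_i$ acts on it nontrivially.

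**Lemma 5.** *If $U$ is a submodule, $T_e$ contains every $n\in\mathfrak m_e$ with $nV\subset U$ and $nU=0$. If neither of two submodules $U,U'$ contains the other, then $(U+U')/(U\cap U')$ is supported on one index.*

*Proof.* For $X\in T_e$, both products in $\omega_{ij}(n,X)$ map $V$ into $U$ and annihilate $U$. Their traces vanish, so $n\in T_e$ by (14).

Next suppose that $u\in E_iU\setminus U'$ and $u'\in E_jU'\setminus U$, with $i\ne j$. Some $n$ as above sends $u'$ to $u$, contradicting the invariance of $U'$. So $(U+U')/U'$ and $(U+U')/U$ are supported on the same single index. ∎

Let $0=U_0\subset U_1\subset\dots\subset U_\ell=V$ be the socle series. Thus the *layer* $U_\nu/U_{\nu-1}$ is the sum of all simple submodules of $V/U_{\nu-1}$. Let $\Omega_\nu$ be its support. Applying Lemma 5 to minimal and to maximal submodules gives the first two of the following facts.

(a) Each layer is simple or is supported on one index.

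(b) Every simple submodule of $V/U_\nu$ has support $\Omega_{\nu+1}$, and every simple quotient of $U_\nu$ has support $\Omega_\nu$.

(c) For $0<\nu<\ell$, the set $\Omega_\nu\cup\Omega_{\nu+1}$ has at least two elements.

If (c) failed, $T$ would act as zero on $U_{\nu+1}/U_{\nu-1}$. This quotient would then be semisimple, contrary to the definition of $U_\nu$.

The $U_\nu$ are the kernels of the powers of the radical of the algebra generated by $T$ and the $E_i$. That radical is the kernel of the trace form. After shrinking $\Lambda$, all these spaces have constant dimension and vary smoothly.

### B.3 A constant flag

**Lemma 6.** *Let $0<\nu<\ell$ and $X\in T_e$. Then $\partial_X$ preserves the sections of $U_\nu$ unless $e=\Omega_\nu\cup\Omega_{\nu+1}$.*

*Proof.* Write $U=U_\nu$, and define the linear map $\delta:U\to V/U$ by

$$\delta u=\partial_Xu \bmod U=\nabla_Xu \bmod U.$$

It commutes with each $E_k$, so it has blocks $\delta_k$. Suppose that $\delta\neq0$. By (15),

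$$\delta Q=Q\delta\qquad\text{for }Q\in T_{e'},\ e'\ne e.\tag{16}$$

Let $n$ be a section of $\mathfrak m_{e'}$ as in Lemma 5, with $e'\ne e$. Then $n'=\nabla_Xn\in T_{e'}$. Differentiating $nU=0$ shows that $n'=-n\delta$ on $U$. Differentiating $nV\subset U$ shows that $n'=\delta n$ on $V/U$. Now (16), applied to $n'$, gives $\delta n\delta=0$.

For $e'=\{k,l\}$, the map $n$ can be any map from $E_l(V/U)$ to $E_kU$. So $\delta_k=0$ or $\delta_l=0$. Consequently, either $\delta$ has a single nonzero block with index outside $e$, or all its nonzero blocks have indices in $e$.

In the first case, call the index $k$. For $k\in e'$ the two sides of (16) take values in different blocks, so both vanish. They also vanish for every pair not containing $k$. Thus $\operatorname{im}\delta$ is a submodule of $V/U$, and $U/\ker\delta$ is a quotient of $U$, both with support $\{k\}$. This contradicts (b) and (c).

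In the second case, (16) gives $E_kQ\delta=0$ and $\delta QE_k=0$ for all $k\notin e$ and $Q\in T$. Define

$$C=\{v\in V/U:\ E_kv=0,\ E_kTv=0\text{ for all }k\notin e\},\qquad C'=\sum_{k\notin e}(E_kU+TE_kU).$$

By (14), both are invariant under the $E_i$. For $e'\ne e$, the space $T_{e'}$ annihilates $C$ and maps $U$ into $C'$. For $X'\in T_e$, $Q\in T_{e'}$ and $k\notin e$, we have

$$E_kQX'=E_k[Q,X'],\qquad X'QE_k=[X',Q]E_k.$$

By (15), $C$ and $C'$ are therefore invariant under $T_e$ as well.

Now $C\supset\operatorname{im}\delta$ and $C'\subset\ker\delta$. So $C$ and $U/C'$ are nonzero modules supported in $e$. By (b), $\Omega_\nu\cup\Omega_{\nu+1}\subset e$, and (c) gives equality. ∎

**Lemma 7.** *After shrinking $\Lambda$, there is a flag of submodules that does not depend on $p\in\Lambda$. Each of its successive quotients is either supported on at most two indices, or is simple.*

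*Proof.* When $\Omega_\nu\cup\Omega_{\nu+1}$ is a pair, call it the *label* of $U_\nu$. The spaces $0$ and $V$ have no label. By Lemma 6, every $U_\nu$ without a label is constant.

Suppose that $U_{\nu-1}$ has label $e$ and $U_\nu$ has a different label. The layer between them is then supported on one index, so every intermediate subspace is a submodule. We construct a constant one.

Put $K_0=U_{\nu-1}$. Let $K_{s+1}$ be spanned by the sections of $K_s$ and their first derivatives, shrinking to keep its dimension constant. We claim that $K_s\subset U_\nu$, and that $\partial_Q$ preserves $K_s$ for $Q\in T_{e'}$, $e'\ne e$. For $s=0$ this follows from Lemma 6. If it holds for $s$, then $K_{s+1}$ is spanned by sections $u$ of $K_s$ and by $\partial_Xu$ with $X\in T_e$. These lie in $U_\nu$ by Lemma 6. Moreover $\partial_Q\partial_Xu$ differs from $\partial_X\partial_Qu$ by a first derivative of $u$, so it lies in $K_{s+1}$. This proves the claim.

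The $K_s$ stabilize at a subspace $K$ that is preserved by all derivatives, and hence is constant.

Form a flag from these spaces $K$ and the unlabelled $U_\nu$, discarding repetitions. Any $U_\nu$ strictly between two successive members have a common label, and the quotient is then supported in that label. If there are none, the quotient lies within one layer, and (a) applies. ∎

The quotients of this flag will be the stages. Call a stage *wide* if its support has at least three indices.

## C. Derivation of the Units

**Lemma 8.** *After shrinking $\Lambda$, each wide stage $G$ is matched with one wide stage $G'$, possibly itself. There is a constant nonsingular bilinear or sesquilinear pairing $B$ between them such that*

$$B(E_iu,v)=B(u,E_iv),\qquad B(Xu,v)+B(u,Xv)=0\quad\text{for }X\in T.\tag{17}$$

*If $G'=G$, then $B$ can be taken symmetric, skew-symmetric or Hermitian.*

*Proof.* First fix $p$. Refine the flag to a composition series, with simple quotients $G_\mu$. This leaves the wide stages unchanged. By Lemma 5, $T_e$ contains all elements of $\mathfrak m_e$ that strictly lower the series. Counting dimensions shows that its image in $\bigoplus_\mu\mathfrak m_e(G_\mu)$ is again Lagrangian.

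Let $G_\mu^*$ be the linear dual of $G_\mu$, and consider the real algebra

$$\mathcal A=\bigoplus_\mu\operatorname{End}G_\mu\ \oplus\ \bigoplus_\mu\operatorname{End}G_\mu^*.$$

Let $\tau$ be the real part of the trace on the first sum minus that on the second. Put

$$\varepsilon_i=(E_i,E_i^{\mathsf T}),\qquad \gamma_{ij}(X)=(X_{ij},-X_{ji}^{\mathsf T}),\qquad \Gamma_{ij}=\gamma_{ij}(T_{\{i,j\}}).$$

Then $\tau(\gamma_{ij}(X)\gamma_{ji}(Q))=\omega_{ij}(X,Q)$. Hence

$$\Gamma_{ji}\text{ is the annihilator of }\Gamma_{ij}\text{ in }\varepsilon_j\mathcal A\varepsilon_i\text{ under }\tau.\tag{18}$$

For distinct $i,j,k$, and for $X\in T_{\{i,j\}}$ and $Q\in T_{\{j,k\}}$, we have $\gamma_{ij}(X)\gamma_{jk}(Q)=\gamma_{ik}([X,Q])$. So (15) gives

$$\Gamma_{ij}\Gamma_{jk}\subset\Gamma_{ik}.\tag{19}$$

Let $\mathcal B$ be the real algebra generated by the $\varepsilon_i$ and $\Gamma_{ij}$. The products $\Gamma_{i_0i_1}\Gamma_{i_1i_2}\cdots$ along walks visiting at least three indices span an ideal $\mathcal I$. We claim that

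$$\varepsilon_i\mathcal I\varepsilon_j\subset\Gamma_{ij}\qquad(i\ne j).\tag{20}$$

By (19), the middle one of three consecutive distinct indices may be deleted from a walk. Do this until exactly one visit outside $\{i,j\}$ remains, say to $k$. Then delete interior neighbors of that visit until the walk is $i,k,j$. One more use of (19) proves (20).

No $G_\mu$ or $G_\mu^*$ has a proper nonzero $\mathcal B$-invariant $\mathbb F$-subspace. The radical of $\mathcal B$ therefore annihilates all of them, and $\mathcal B$ is semisimple. For the same reason, each central idempotent of $\mathcal B$ acts on each of these spaces as $0$ or $I$, and so is central in $\mathcal A$.

Let $\mathcal C=\chi\mathcal B\cong M_n(\mathbb D)$ be the simple factor acting on the wide stage $G$. Here $\chi$ is its central idempotent and $\mathbb D$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$. Let $n_i$ be the rank of $\chi\varepsilon_i$ over $\mathbb D$. At least three of these ranks are positive. So $\varepsilon_i\mathcal C\varepsilon_j\mathcal C\varepsilon_k\ne0$ for some distinct $i,j,k$, and simplicity gives $\mathcal C\subset\mathcal I$. By (20),

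$$\chi\Gamma_{ij}=\varepsilon_i\mathcal C\varepsilon_j\subset\Gamma_{ij}\qquad\text{for all }i\ne j.\tag{21}$$

Suppose that $\mathcal C$ acts nontrivially on $\rho$ of the spaces $G_\mu$ and on $\rho'$ of the spaces $G_\mu^*$. On each of them $\varepsilon_i$ has rank $\kappa n_i$. For $\mathbb D=\mathbb R,\mathbb C,\mathbb H$ respectively, $\kappa=1,2,4$ if $\mathbb F=\mathbb R$, and $\kappa=1,1,2$ if $\mathbb F=\mathbb C$.

Take distinct $i,j$ with $n_in_j>0$. By (21), $\chi\varepsilon_i$ is a sum of products in $\Gamma_{ij}\Gamma_{ji}$. Thus $\tau(\chi\varepsilon_i)=0$, which gives $\rho=\rho'$. By (18) and (21), $\varepsilon_i\mathcal C\varepsilon_j$ has half the dimension of $\chi\varepsilon_i\mathcal A\varepsilon_j$. Dividing by $n_in_j$ gives

$$\dim_{\mathbb R}\mathbb D=\rho\,\kappa^2\dim_{\mathbb R}\mathbb F.$$

The only solution is $\mathbb D=\mathbb F$ and $\rho=1$.

Thus $\mathcal C$ acts as the full endomorphism algebra on $G$ and on exactly one dual space $G'^*$, and $G'$ is wide. By the Skolem–Noether theorem, a linear or conjugate-linear bijection $G\to G'^*$ intertwines these actions. It is unique up to a scalar, and it is precisely a pairing satisfying (17).

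Interchanging the arguments of $B$, with conjugation in the sesquilinear case, shows that the partner of $G'$ is $G$. If $G'=G$, the interchanged form is a multiple of $B$. So $B$ is symmetric, skew-symmetric, or a multiple of a Hermitian form.

Now let $p$ vary. The equations (17) are linear. After shrinking, the partner and the type of pairing are fixed, and $B$ can be chosen smoothly. Let $X\in T_e$. By (17), the covariant derivative $\nabla_XB$ equals $\partial_XB$. Differentiating (17) and using (15) shows that $\partial_XB$ intertwines all $\varepsilon_k$, and all $\Gamma_{kl}$ with $\{k,l\}\ne e$.

By (21), the images of these elements generate $\mathcal C$, because a complete graph on at least three vertices stays connected when one edge is removed. Hence $\partial_XB$ is a multiple of $B$. The line spanned by $B$ is therefore constant, and we may take $B$ constant. ∎

We can now finish the proof of Theorem 2. Choose coordinates in which the flag of Lemma 7 is spanned by initial coordinate vectors. For $(S,p)\in Z$, factor $S=L\Delta L^H$ as in (4). The matrix $L^HE_iL^{-H}$ is block upper triangular, and $\Delta L^HE_iL^{-H}$ is Hermitian. So it is block diagonal. Its blocks are the projections induced on the stages, and they are adapted to the $S_\alpha$.

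By Lemma 8, the wide stages form eigenvalue units. A stage supported on one index is a peak unit with $Y_\alpha=I$. It remains to treat the stages whose support is exactly a given pair $\{i,j\}$.

On $T$, the form $\omega_{ij}$ is zero, and it is the sum of its contributions from the stages. By (17),

$$\operatorname{Re}\operatorname{tr}_G(X_{ij}Q_{ji})=\operatorname{Re}\operatorname{tr}_{G'}(Q_{ij}X_{ji}),$$

so the contributions of the wide stages cancel. The total contribution of the stages with support $\{i,j\}$ is therefore zero.

Shrink $\Lambda$ so that the map from $p$ to the ranges of $E_i$ on these stages has constant rank. Parametrize its image by $t$, and choose bases $Y_\alpha(t)$ for the ranges. By (13), the form

$$\psi=\sum_\alpha\operatorname{Re}\operatorname{tr}(Y_\alpha^\sharp\,dY_\alpha)$$

is closed on $\Lambda$. It vanishes on the fibers of $t$, so locally $\psi=d\varphi(t)$. Multiplying one column of one $Y_\alpha$ by $e^{-\varphi(t)}$ makes $\psi=0$. Since $t$ is a submersion on $\Lambda$, equation (11) now holds at every point of $Z$. These stages therefore form a peak unit.

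We have embedded $Z$ in a state manifold of Section 3. By (12), $dh_i=\theta_i=0$ on $Z$ for $i\ge1$. After shrinking, $Z$ lies in one level set (7). Both have dimension $d-r$, so $Z$ is open in that level set. The map $Z\to M$ is a submersion, so the image of a small neighborhood is open in $M$ and is a standard structure. ∎

## References

[1] C.-Y. Liou and B. R. Musicus, "Cross entropy approximation of structured covariance matrices," arXiv preprint, August 2006.

[2] J. P. Burg, D. G. Luenberger and D. L. Wenger, "Estimation of structured covariance matrices," *Proc. IEEE* 70, 1982.

[3] E. S. Christensen, "Statistical properties of I-projections within exponential families," *Scand. J. Statist.* 16, 1989.

[4] B. Sturmfels, S. Timme and P. Zwiernik, "Estimating linear covariance models with numerical nonlinear algebra," arXiv:1909.00566.

[5] A. Musolas, S. T. Smith and Y. Marzouk, "Geodesically parameterized covariance estimation," arXiv:2001.01805.

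[6] P. Diaconis and S. L. Zabell, "Updating subjective probability," *J. Amer. Statist. Assoc.* 77, 1982.

[7] R. T. Wang, "Matrix nearness problems via Lie algebra," arXiv:2611.28046.

[8] S. T. Jensen, "Covariance hypotheses which are linear in both the covariance and the inverse covariance," *Ann. Statist.* 16, 1988.

[9] A. Bik, H. Eisenmann and B. Sturmfels, "Jordan algebras of symmetric matrices," *Le Matematiche* 76, 2021.

[10] A. Ohara and H. Ishi, "Doubly autoparallel structure on the probability simplex," arXiv:1711.11456.

[11] P. Delorme, "Classification des triples de Manin pour les algèbres de Lie réductives complexes," *J. Algebra* 246, 2001.
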